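\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{Private Read Update Write (PRUW) With Heterogeneous Databases: The Asymptotic One-Round Cost up to Two Databases and an Additive Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private read update write (PRUW) for federated submodel learning (FSL) with non-colluding databases, where database $n$ can hold a fraction $\mu(n)$ of the model. Reading takes one round, users share no state, the number of submodels is large, and their length is much larger. We define a water-filling quantity $\Lambda(\mu)$ and prove that every scheme, linear or not, has total communication cost at least $\Lambda(\mu)$. The known MDS coded schemes cost at least $4\Lambda(\mu)$. Provided that the databases other than the three largest can together hold more than the model, we give a perfectly private scheme of cost at most $\Gamma+24\ln\Gamma+23$, where $\Gamma$ is the value of $\Lambda$ after the two largest databases are removed. In particular, if the databases other than the largest have total size $1+\epsilon$ and individual sizes $o(\epsilon)$, the optimal cost is $(1+o(1))/\epsilon$ as $\epsilon\to0$. The known schemes need at least $4/\epsilon$.
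\end{abstract}

\section{Introduction}

Private read update write (PRUW) \cite{dropout,pruwj,pruw} lets a user fetch one item from a group of non-colluding databases and then modify it, while no database learns which item was accessed, how it changed, or what is stored. Its main application is federated submodel learning (FSL) \cite{fsl}, where the items are parts of a learning model and each user trains one of them. The reading half of the problem is a secure form of private information retrieval (PIR) \cite{chor,CSA,XSTPIR}.

Vithana and Ulukus \cite{source,journal} considered PRUW when database $n$ can hold only a fraction $\mu(n)$ of the model. They place MDS coded instances of the scheme of Jia and Jafar \cite{dropout} on subsets of the databases. Up to rounding, their total cost is $4p/(p-1-\max_n\mu(n))$, where $p=\sum_n\mu(n)$. The factor $4$ arises because the redundancy is divided equally between reading and writing, so that each phase costs twice as much as reading alone would. To our knowledge, combinations of such instances are the best known schemes. Converse results exist for PIR with heterogeneous uncoded storage \cite{heteroPIR}, for coded PIR without security \cite{chan,tian,guo}, and for reading and updating without index privacy \cite{rdcds,rdcds2}. They do not decide whether the factor $4$ is necessary.

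In this paper, we keep the one-round protocol of \cite{source} and consider many long submodels. We prove a lower bound for arbitrary storage constraints. When the storage outside the three largest databases exceeds the model size, we give a scheme that meets this bound up to the loss of two databases and an additive logarithm. For many small databases with little spare storage, the factor $4$ becomes $1$, which is optimal. The gain is confined to scarce storage: we also show that the cost in \cite{source} is asymptotically optimal as $p\to\infty$.

Our scheme gives almost all of the redundancy to reading and hides the writes by moving data among secret positions. This idea comes from oblivious RAM \cite{GO}, which has been combined with PIR in \cite{OS,LD} and studied with small space overhead in \cite{succinct}. We also use a holding area for recent updates, as in \cite{GO,roche}. The new ingredients are a high-rate read that needs no prior look-up of the positions, and a perfectly private rearrangement rule whose cost is logarithmic in the inverse of the spare space.

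\section{Problem Formulation}

There are $M$ submodels $W=(W_1,\dotsc,W_M)$, each in $\mathbb{F}_q^L$, and $N\geq2$ databases that do not communicate. We order them so that $1\geq\mu(1)\geq\dotsb\geq\mu(N)>0$. With entropies in $q$-ary units, the content of database $n$ after time $t$ must obey
\begin{align}
H(S_n^{[t]})\leq\mu(n)ML.
\end{align}
The time $t$ is public. At each time a new user forms queries $Q_n^{[t]}$ from its index $\theta^{[t]}$ and fresh private randomness only. Database $n$ returns an answer $A_n^{[t]}$ determined by $(Q_n^{[t]},S_n^{[t-1]})$. The user obtains an update $\Delta^{[t]}$ and sends messages $U_n^{[t]}$, which may depend on everything it knows. Then $S_n^{[t]}$ is determined by $(S_n^{[t-1]},Q_n^{[t]},U_n^{[t]})$. As in \cite{dropout}, the initial model, the indices and the updates are independent and uniform, and independent of the randomness of the scheme. The view of database $n$ is $V_n^{[t]}=(S_n^{[0:t]},Q_n^{[1:t]},U_n^{[1:t]})$. We require the following for all $n$ and $t$.

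\emph{Privacy of the indices:} $I(\theta^{[1:t]};V_n^{[t]})=0$.

\emph{Privacy of the updates:} $I(\Delta^{[1:t]};V_n^{[t]})=0$.

\emph{Security of the submodels:} $I(W^{[0:t]};V_n^{[t]})=0$.

\emph{Correctness:} The index, queries and answers at time $t$ determine $W^{[t-1]}_{\theta^{[t]}}$. Here $W^{[t]}$ is $W^{[t-1]}$ with $\Delta^{[t]}$ added to submodel $\theta^{[t]}$.

These are the privacy and security conditions of \cite{journal}, and they imply those of \cite{source}. Message lengths are fixed in advance. The reading cost $C_R$ and the writing cost $C_W$ are the largest numbers of symbols that a user receives and sends, respectively, divided by $L$. We count the queries in $C_W$; in the earlier schemes they are negligible for large $L$. Let $\mathcal{C}_M(\mu)$ be the infimum of $C_R+C_W$ over all $L$ and all schemes. Let $\underline{\mathcal{C}}(\mu)$ and $\overline{\mathcal{C}}(\mu)$ be its lower and upper limits as $M\to\infty$.

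\section{Main Result}

Let $p_j=\sum_{n>j}\mu(n)$ be the storage outside the $j$ largest databases, so that $p=p_0$. Let $h_n=\mu(n)-\mu(n+1)$, with $\mu(N+1)=0$. Define
\begin{align}\label{lambda}
\Lambda(\mu)=\min_{\substack{0\leq\kappa_n<n-1\\ \sum_{n\geq2}h_n\kappa_n=1}}\ \sum_{n=2}^N h_n\frac{n\kappa_n}{n-1-\kappa_n}.
\end{align}
Since $\sum_nh_n(n-1)=p_1$, this problem is feasible exactly when $p_1>1$. Otherwise we set $\Lambda(\mu)=\infty$.

\begin{theorem}\label{main}
In the one-round setting above, $\underline{\mathcal{C}}(\mu)\geq\Lambda(\mu)$ for all storage constraints $\mu$, and this bound holds for the reading cost alone. If $p_3>1$, then $\Gamma=\Lambda(\mu(3),\dotsc,\mu(N))$ is finite and
\begin{align}\label{upper}
\overline{\mathcal{C}}(\mu)\leq\Gamma+24\ln\Gamma+23.
\end{align}
\end{theorem}

\begin{theorem}\label{second}
In the same setting, $\underline{\mathcal{C}}(\mu)\geq4$ for all $\mu$. If $1<p<2$ and $M\geq\frac1{p-1}$, every scheme has $C_W\geq\frac12\log_2\frac1{p-1}-\frac32$.
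\end{theorem}

Problem \eqref{lambda} is solved by water-filling. For $\lambda>0$ and $n\geq2$, let
\begin{align}\label{pi}
\pi_n(\lambda)=\max_{0\leq\kappa<n-1}\Big(\lambda\kappa-\frac{n\kappa}{n-1-\kappa}\Big),
\end{align}
and let $\pi_1=0$. With $[x]^+=\max\{x,0\}$, the maximizer is
\begin{align}\label{kappa}
\kappa_n=\Big[n-1-\sqrt{n(n-1)/\lambda}\Big]^+.
\end{align}
If $p_1>1$, continuity gives a $\lambda$ with $\sum_nh_n\kappa_n=1$. For this $\lambda$, \eqref{kappa} is optimal in \eqref{lambda} and
\begin{align}\label{dual}
\Lambda(\mu)=\lambda-\sum_nh_n\pi_n(\lambda).
\end{align}
For $p_1>1$ we also have
\begin{align}\label{simple}
\frac{p_1}{p_1-1}\leq\Lambda(\mu)\leq\frac{p}{p_1-1}.
\end{align}
For the upper bound, take $\kappa_n=(n-1)/p_1$. For the lower bound, replace $n\kappa_n$ by $(n-1)\kappa_n$ in \eqref{lambda} and apply Jensen's inequality to $\rho/(1-\rho)$ at the points $\kappa_n/(n-1)$, with weights $h_n(n-1)/p_1$. In particular, $\Gamma\leq p_2/(p_3-1)$. Since $p_3\geq p_1-2\mu(2)$, the theorems give the following.

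\begin{corollary}\label{cor}
Consider a sequence of storage constraints. If $p_1\downarrow1$ and $\mu(2)=o(p_1-1)$, then both $\underline{\mathcal{C}}$ and $\overline{\mathcal{C}}$ equal $\frac{1+o(1)}{p_1-1}$. If $p\downarrow1$ and $\mu(1)\leq(p-1)^2$, then both equal $\frac1{p-1}+\Theta\big(\log\frac1{p-1}\big)$.
\end{corollary}

\begin{remark}\label{ex}
Take $100$ databases of size $1/141$ and $100$ of size $1/282$. The $(141,150)$ code prescribed by \cite{source} costs $75$. Our scheme costs less than $44.3$, and $\Lambda\approx18.75$. With $1000$ databases of size $1/1481$ and $1000$ of size $1/2962$, the three values are about $333.3$, $125.4$ and $83.3$. The parameters are given at the end of Section~\ref{scheme}.
\end{remark}

\begin{remark}
No placement of the schemes in \cite{dropout,pruw,source,journal} on subsets of databases costs less than $4\Lambda(\mu)$. With a $(K,R)$ code, the scheme of \cite{dropout} costs $\frac{R}{R-K-X}+\frac{R}{X-1}$ for a noise parameter $X$. This is at least $\frac{4R}{R-K-1}$, as are the costs in \cite{pruw,source,journal}. Replace each such segment by the secure PIR scheme of \cite{XSTPIR}, which uses the same space on the same $R$ databases and has download cost $\frac{R}{R-K-1}$ for every $M$. The result reads at a quarter of the original total cost or less, and Lemma~\ref{read} below applies to it.
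\end{remark}

\begin{remark}
We do not determine the exact cost for every $\mu$. When $\Lambda$ is small, as in the $12$-database example of \cite{source}, the earlier scheme is better than ours. Its cost tends to $4$ as $p\to\infty$, which matches Theorem~\ref{second}. Our scheme also needs a very large $L$. Finally, $\Gamma$ cannot be replaced by $\Lambda(\mu)$ for all $\mu$: for $\mu=(1,1,\frac12)$, $\Lambda$ is finite, but the cost grows linearly in $M$ by \eqref{linear} below.
\end{remark}

\section{Proposed Scheme}\label{scheme}

We first build a PRUW scheme for $R$ databases of equal size. The storage mechanism then runs it on nested subsets of the $N$ databases. We write $\mathsf{H}_d=1+\frac12+\dotsb+\frac1d$.

\subsection{PRUW Scheme}

\begin{lemma}\label{module}
Let $K,d\geq1$ and $R\geq K+3$ be integers. There is a scheme on $R$ databases in which each view has the same distribution for all values of the model, indices and updates. As $L\to\infty$ and then $M\to\infty$, each database stores a fraction $(1+\frac1{4d})/K$ of the model, and the total cost is
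\begin{align}\label{cost}
\frac{R}{R-K-2}+\frac{R+K+1}{K}\,(1+2\mathsf{H}_d).
\end{align}
\end{lemma}

This subsection proves Lemma~\ref{module}. Let $y=R-K-2$ and $g=3\cdot d!$. After adding fewer than $2d$ dummy submodels, we may assume that $M=2dJ$ for an integer $J$. We work in an extension $\mathbb{F}$ of $\mathbb{F}_q$ containing distinct constants $\alpha_n$ for $n\leq R$ and $f_{j,i}$ for $j\leq y$, $i\leq K$.

A \emph{word} is a vector over $\mathbb{F}$, and a \emph{block} consists of $Ky$ words. Each submodel is cut into $J$ parts of $g$ blocks. The $s$th parts of all submodels form \emph{stripe} $s$. We let $L$ grow through the word length. Anything whose size does not depend on the word length is then negligible in both storage and communication.

\emph{Storage:} A block $(w_{j,i})$ is kept in a \emph{cell}. To write a cell, draw $y$ independent polynomials $B_j$ of degree at most $K$, with words as coefficients, uniformly subject to
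\begin{align}
B_j(f_{j,i})=w_{j,i},\qquad i=1,\dotsc,K.
\end{align}
Database $n$ receives and stores $B_1(\alpha_n),\dotsc,B_y(\alpha_n)$. Per symbol of data, a cell takes space $1/K$ in each database and costs $R/K$ to write. Reading a cell openly, from $K+1$ databases, costs $(K+1)/K$.

Each stripe has a \emph{main area} of $Mg$ cells, one for each of its blocks, and a \emph{log} of at most $J$ entries. An entry has $g$ cells, which hold this stripe's part of one update. We maintain the following invariant. The current value of a block of submodel $m$ is the sum of its main cell and the corresponding cells of all log entries that update $m$.

Let $c_\ell=2g/\ell$ for $1\leq\ell\leq d$, and let $c_{d+1}=0$. An \emph{arrangement} is a partition of the $Mg$ blocks of a stripe into numbered \emph{bins}, with $c_\ell$ bins of size $\ell J$ for each $\ell$, such that no bin has two blocks of the same submodel. To obtain the initial arrangement, list the blocks by cycling through the submodels and cut the list into runs of the required sizes. Each bin occupies a public set of main cells. The assignment of its blocks to these cells is secret. Initially these assignments are independent and uniform.

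A \emph{directory} records the arrangements, the assignments and the submodel indices of the log entries. One database holds a uniform key, and another holds the sum of the key and the directory.

For each stripe and each of the $g$ block numbers, the invariant defines a $0/1$ matrix $P$. It has one column per occupied cell, and its $m$th row marks the cells that sum to that block of submodel $m$. For every such $P$ and all $(j,i)$, database $n$ stores the \emph{table}
\begin{align}
P_{n,j,i}=P+(\alpha_n-f_{j,i})\hat Z_{j,i},
\end{align}
where the matrices $\hat Z_{j,i}$ are uniform and independent, also across different $P$. The directory and the tables have negligible size.

\emph{Reading phase:} Let $e_\theta\in\mathbb{F}^M$ be the $\theta$th unit vector. With independent uniform vectors $\tilde Z_{j,i}$, the user sends
\begin{align}
Q_{n,j,i}=\frac{e_\theta}{\alpha_n-f_{j,i}}+\tilde Z_{j,i}.
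\end{align}
Let $\mathbf{B}_j$ be the column of the $j$th polynomials of all occupied cells of a stripe. For each $P$ and each $i\leq K$, database $n$ returns
\begin{align}
A_{n,i}=\sum_{j=1}^yQ_{n,j,i}^TP_{n,j,i}\mathbf{B}_j(\alpha_n).
\end{align}
This is cross subspace alignment \cite{CSA,XSTPIR} with one more multiplication of shares \cite{BGW}. The product $Q_{n,j,i}^TP_{n,j,i}$ equals $e_\theta^TP/(\alpha_n-f_{j,i})$ plus a polynomial in $\alpha_n$ of degree at most one. Hence
\begin{align}
A_{n,i}=\sum_{j=1}^y\frac{e_\theta^TP\,\mathbf{B}_j(f_{j,i})}{\alpha_n-f_{j,i}}+G_i(\alpha_n),
\end{align}
where $G_i$ does not depend on $n$ and has degree at most $K+1$. After multiplication by $\prod_j(\alpha_n-f_{j,i})$, the answers are $R$ values of a polynomial of degree at most $K+1+y=R-1$. The user interpolates it and evaluates it at each $f_{j,i}$. This gives the numerators, which by the invariant are the words of the desired block. Thus $W_\theta$ is read at cost $R/y$.

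In the same answers, the databases send the two directory shares. Exactly one stripe will have a full log and a set of \emph{announced} main cells, as described below. The first $K+1$ databases also send their shares of that log and of those cells.

\emph{Writing phase:} The next lemma allows a full log to be merged while touching few main cells.

\begin{lemma}\label{bins}
Given an arrangement and a set $\mathcal{I}$ of $J$ submodels, one can select exactly $J$ blocks from every bin so that the following hold. All blocks of the submodels in $\mathcal{I}$ are selected. The selected blocks can be grouped into new bins which, with the nonempty remainders of the old bins, form an arrangement.
\end{lemma}

\begin{IEEEproof}
Suppose a bin of size $\ell J$ has $i$ blocks from $\mathcal{I}$. Then $i\leq J$. Select these blocks, and give each other block of the bin the weight $(J-i)/(\ell J-i)\leq1/\ell$. View the weighted blocks as edges between bins and submodels. By integrality of flows, the weights can be rounded to $0$ or $1$ so that the total at each bin is preserved and the total at each submodel grows by at most one. Select the blocks that are rounded to $1$.

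The remainders supply $c_{\ell+1}$ bins of size $\ell J$, so we need $c_\ell-c_{\ell+1}$ new bins of that size. Their total size is $J\sum_\ell c_\ell=2gJ\mathsf{H}_d$, which is the number of selected blocks. Let $s(\mathcal{X})$ count the selected blocks of a set $\mathcal{X}$ of submodels. By the Gale--Ryser theorem \cite{gale}, the new bins can be filled without repeating a submodel in a bin if every $\mathcal{X}$ satisfies $s(\mathcal{X})\leq\sum_\ell(c_\ell-c_{\ell+1})\min\{\ell J,|\mathcal{X}|\}$. With $|\mathcal{X}|=uJ$, this condition reads
\begin{align}\label{gr}
\frac{s(\mathcal{X})}{gJ}\leq\int_0^{\min\{u,d\}}\frac{2\,dv}{\lceil v\rceil}.
\end{align}
It holds for $u\leq1$, since the left side is at most $u$. It holds for $u\geq d$, since the right side is then $2\mathsf{H}_d$.

Let $1<u<d$ and $|\mathcal{X}\cap\mathcal{I}|=aJ$, so that $a\leq1$. For each $\ell$, exactly $2gJ$ blocks lie in bins of size $\ell J$. Bounding the weights of the $(u-a)gJ$ blocks of $\mathcal{X}\setminus\mathcal{I}$ by the largest available values gives
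\begin{align}
\frac{s(\mathcal{X})}{gJ}\leq a+\int_0^{u-a}\!\frac{dv}{\lceil v/2\rceil}+\frac ug\leq\frac43+\int_0^{u-1}\!\frac{dv}{\lceil v/2\rceil}.
\end{align}
Here $u/g\leq1/3$ accounts for the rounding. The right side of \eqref{gr} is $2+\int_0^{u-1}\frac{2\,dv}{\lceil v\rceil+1}$. On $(i-1,i]$, the two integrands agree for odd $i$ and differ by $\frac2i-\frac2{i+1}$ for even $i$. These differences sum to at most $2(1-\ln2)<\frac23$, which proves \eqref{gr}.
\end{IEEEproof}

Fix a deterministic rule for the selection, grouping and bin numbering in Lemma~\ref{bins}. The rule depends only on the arrangement and $\mathcal{I}$, and not on the cell positions. Having recovered the directory, the user performs four steps in a single upload.
\begin{enumerate}
\item In the stripe whose log is full, it adds the logged updates to the blocks read from the announced cells. These cells are divided among the new bins in increasing order of position. The blocks of each new bin are assigned to its cells uniformly and independently. All announced cells are written afresh, and the log is emptied.
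\item In every stripe, it writes the corresponding part of its own update as a new log entry.
\item In the stripe whose log has now become full, it extends the set of logged indices to a set $\mathcal{I}$ of size $J$, using the smallest missing indices. It applies Lemma~\ref{bins} and announces to all databases the unordered set of cells that hold the selected blocks.
\item It uploads the new directory and tables with fresh masks.
\end{enumerate}
Initially, stripe $s$ has $s$ log entries, each a zero update of submodel $1$, and step 3 has been carried out for stripe $J$. The log lengths are therefore always a permutation of $1,\dotsc,J$. Step 1 preserves the invariant, because every block of a logged submodel lies in an announced cell. Step 2 applies the new update.

\emph{Costs:} A submodel has $gJ$ blocks. Each user openly reads $gJ$ log cells and $2gJ\mathsf{H}_d$ main cells, and writes the same numbers of cells. Adding the cost $R/y$ gives \eqref{cost}. The average log length is $(J+1)/2$, so each database stores $(M+\frac{J+1}2)L/K+o(L)$ symbols. Since $J=M/(2d)$, this is the claimed fraction.

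\emph{Privacy and security:} Fix the initial model and all indices and updates. The sequence of arrangements is then fixed. We claim that, just before any announcement in a stripe and given all earlier announcements, the assignments within its bins are independent and uniform. This holds initially. If it holds before an announcement, then the announced cells form independent uniform $J$-subsets of the public cell sets of the bins. Given these subsets, the assignments of the unselected blocks remain independent and uniform. The new bins receive fresh uniform assignments in step 1, so the claim follows by induction. Thus the distribution of the announcements does not depend on the fixed values.

Now condition also on all assignments. Every other symbol given to a database, initially or later, is a fixed quantity plus a nonzero multiple of its own independent uniform mask. For a cell, the multiplier is $\prod_i(\alpha_n-f_{j,i})$. These symbols are therefore uniform and independent of the announcements. The view is determined by these symbols and the announcements. This completes the proof of Lemma~\ref{module}.

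\subsection{Storage Mechanism}

We now prove \eqref{upper}. Assume that $p_3>1$.

\subsubsection{Submodel partitioning}

The constraints $(\mu(3),\dotsc,\mu(N))$ have successive differences $h_{n+2}$. Let $\lambda$ and $\kappa_n$ be their water-filling solution \eqref{kappa}. Assign a fraction $\eta_n=h_{n+2}\kappa_n$ of every submodel to databases $1,\dotsc,n+2$. These fractions sum to one. Below we consider only those $n\geq2$ with $\eta_n>0$.

Let $\bar y_n=n-1-\kappa_n=\sqrt{n(n-1)/\lambda}$. Then
\begin{align}
\Gamma=\sum_n\eta_n\frac{n}{\bar y_n}>1,\qquad \frac{\kappa_n}{\bar y_n}\leq\sqrt\lambda\leq\frac{n}{\bar y_n}.
\end{align}
It follows that $\sqrt\lambda\leq\Gamma$ and $\kappa_n\leq\Gamma\bar y_n$.

\subsubsection{Submodel encoding}

Let $d=\lfloor\Gamma^2\rfloor$ and $\xi=\frac1{4d}\leq\frac1{2\Gamma^2}$. On segment $n$, run Lemma~\ref{module} with independent randomness, with $R_n=n+2$ and
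\begin{align}
K_n=\max\big\{\lfloor(1+\xi)\kappa_n\rfloor+1,\ \lceil n/2\rceil\big\}.
\end{align}
The segment occupies a fraction $(1+\xi)\eta_n/K_n<h_{n+2}$ in each of its databases. Database $j$ therefore uses less than $\sum_{i\geq j}h_i=\mu(j)$. The strict inequality absorbs the vanishing terms in Lemma~\ref{module} and a rational approximation of the $\eta_n$.

Let $y_n=R_n-K_n-2=n-K_n$. Either $y_n=\lfloor n/2\rfloor$, in which case $R_n/y_n\leq5$, or
\begin{align}
y_n\geq\bar y_n-\xi\kappa_n\geq\Big(1-\frac1{2\Gamma}\Big)\bar y_n>0.
\end{align}
In both cases the integer $y_n$ is at least one, as Lemma~\ref{module} requires, and $R_n/y_n\leq\frac{2\Gamma}{2\Gamma-1}\cdot\frac n{\bar y_n}+4$. Averaged with weights $\eta_n$, the first term of \eqref{cost} is thus at most $\frac{2\Gamma^2}{2\Gamma-1}+4\leq\Gamma+5$. For the second term, $(R_n+K_n+1)/K_n\leq6$ and $1+2\mathsf{H}_d\leq3+4\ln\Gamma$. The sum of the two bounds is \eqref{upper}.

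For given constraints it is better to optimize \eqref{cost} directly. In the first example of Remark~\ref{ex}, store a fraction $\frac{190}{284}$ with $(K,R)=(190,200)$, store the rest with $(94,100)$ on the larger databases, and take $d=36$. Each segment occupies $\frac{145}{144\cdot284}<\frac1{282}$ per database, and the cost is $25+\frac{586}{284}(1+2\mathsf{H}_{36})<44.3$. In the second example, use $(1978,2000)$ and $(988,1000)$, with fractions proportional to $K$ and $d=186$.

\section{Converse}

We write $S=(S_1,\dotsc,S_N)$, and similarly for queries and answers. First, every scheme satisfies
\begin{align}\label{linear}
C_R\geq(1-p_2)M.
\end{align}
To see this, fix a possible value of the first query to database $2$. By privacy, it is possible for every index. Hence the answer to it and the contents of the other databases determine $W$, so $ML=H(W|S_1)\leq C_RL+p_2ML$.

If $p_1\leq1$, then $p_2<1$, and \eqref{linear} proves the lower bound in Theorem~\ref{main}. For $p_1>1$, the bound follows from part (b) of the next lemma, applied to the first read.

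\subsection{Reading Cost}

\begin{lemma}\label{read}
Consider a sequence of systems with fixed $N$ and $M\to\infty$, in which $W$ is uniform. For each $\theta$, suppose that the queries $Q^\theta$ are independent of $(W,S)$, that $A_n^\theta$ is a function of $(Q_n^\theta,S_n)$, and that $(Q^\theta,A^\theta)$ determines $W_\theta$. Suppose that neither this answer function nor the distribution of $Q_n^\theta$ depends on $\theta$. Let $\sum_nH(A_n^\theta|Q_n^\theta)\leq DL$ and $\sum_nH(S_n)\leq\sigma ML$ for constants $D$ and $\sigma$.

(a) We have $D+\sigma\geq4$.

(b) If also $p_1>1$, and $H(S_n)\leq\mu(n)ML$ and $I(W;S_n)=0$ for all $n$, then $D\geq\Lambda(\mu)$.
\end{lemma}

\begin{IEEEproof}
We reveal the storage gradually, beginning with the information that says most about the answers per stored symbol. The construction uses the copy argument of \cite{ZY}; auxiliary variables of this kind were used for PIR in \cite{tian}.

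\emph{Step 1: Side information.} Let $E$ be any finite random variable jointly distributed with $(W,S)$. The queries are always drawn independently of $(W,S,E)$. Define
\begin{align}
a_n(E)&=\frac{H(A_n^\theta|Q_n^\theta,E)}{L},\\
b(E)&=\frac1{ML}\sum_{\theta}H(A^\theta|Q^\theta,W_\theta,E),\\
v_n(E)&=\frac{I(S_n;E)}{ML},\qquad u(E)=\frac{I(S;E)}{ML}.
\end{align}
By privacy, $a_n$ does not depend on $\theta$. Put $a=\sum_na_n$ and $v=\sum_nv_n$. Put $z=0$ in case (a), and $z=\max_nv_n$ in case (b).

Correctness gives $La(E)\geq H(W_\theta|E)+H(A^\theta|Q^\theta,W_\theta,E)$. Averaging over $\theta$, we get $a-b\geq1-I(W;E)/(ML)$. Since $S$ determines $W$, we have $I(S;E)\geq I(W;E)+I(S_n;E|W)$. In case (b), $I(S_n;E|W)=I(S_n;E,W)\geq I(S_n;E)$. In both cases, therefore,
\begin{align}\label{basic}
a(E)-b(E)\geq1-u(E)+z(E).
\end{align}

\emph{Step 2: Closure.} Let $\tau=M^{-1/2}$. Call $E$ \emph{$\gamma$-closed} if every extension $E'=(E,Y)$ and every $n$ satisfy
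\begin{align}\label{closed}
a_n(E)-a_n(E')\leq\gamma\big(v_n(E')-v_n(E)\big)+\tau.
\end{align}
Suppose that \eqref{closed} fails for some $n$ and $Y$. We enlarge $E$ in one of two ways.

If $a_n(E)-a_n(E,W_\theta)>\tau$ for some $\theta$, append this $W_\theta$. Then $u$ grows by at most $1/M$, and $b$ does not grow.

Otherwise, append $Y$. Both sides of \eqref{closed} depend only on the distribution of $(S_n,E,Y)$, so we may take $Y$ conditionally independent of $(W,S)$ given $(S_n,E)$. Then $u(E')-u(E)=v_n(E')-v_n(E)$, and
\begin{align}
b(E)-b(E')&\geq\frac1{ML}\sum_\theta I(A_n^\theta;Y|Q^\theta,W_\theta,E)\nonumber\\
&=\frac1M\sum_\theta\big(a_n(E,W_\theta)-a_n(E',W_\theta)\big)\nonumber\\
&\geq a_n(E)-\tau-a_n(E')\nonumber\\
&\geq\gamma\big(u(E')-u(E)\big).
\end{align}

Either operation lowers $a\in[0,D]$ by more than $\tau$. After at most $D/\tau$ operations, we reach a $\gamma$-closed extension $E^*$ with
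\begin{align}\label{drop}
b(E)-b(E^*)\geq\gamma\big(u(E^*)-u(E)\big)-\gamma D/\sqrt M.
\end{align}

\emph{Step 3: A chain of closures.} Fix $0<\delta<1$. Let $\gamma_i=\delta^{-1}(1+\delta)^{-i}$, and let $k$ be the first index with $\gamma_k\leq\delta$. Start from a constant $E_{-1}$. For $i=0,\dotsc,k$, obtain a $\gamma_i$-closed $E_i$ from $E_{i-1}$ by Step 2. All our quantities are bounded, so we may pass to a subsequence of systems on which they converge. Write $a^i,b^i,u^i,v^i,z^i$ for their limits at $E_i$. Then $u^{-1}=0$ and $b^{-1}\leq D$, and \eqref{drop} and \eqref{closed} give
\begin{align}
b^{i-1}-b^i&\geq\gamma_i(u^i-u^{i-1}),&&0\leq i\leq k,\label{bi}\\
a^{i-1}-a^i&\leq\gamma_{i-1}(v^i-v^{i-1}),&&1\leq i\leq k.\label{ai}
\end{align}
Taking $Y=S$ in \eqref{closed} also gives $a^k\leq\delta\sigma$. For $1\leq i\leq k$, let $x_i=(a^{i-1}-a^i)/\gamma_{i-1}\geq0$. By this definition and \eqref{ai},
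\begin{align}\label{xi}
\sum_{i=1}^k\gamma_ix_i\leq D,\qquad x_1+\dotsb+x_i\leq v^i\leq\sigma.
\end{align}

For $0\leq i\leq k$, let $\rho_i=\gamma_i/(1+\gamma_i)$ and $\omega_i=\rho_i-\rho_{i+1}$, where $\rho_{k+1}=0$. The $\omega_i$ are positive and sum to $\rho_0\geq1-\delta$. Summation by parts and \eqref{bi} give
\begin{align}
\sum_{i=0}^k\omega_iu^i&=\sum_{i=0}^k\rho_i(u^i-u^{i-1})\leq\sum_{i=0}^k(1-\rho_i)(b^{i-1}-b^i)\nonumber\\
&\leq\delta D+\sum_{i=0}^k\omega_ib^i.
\end{align}
Since $(1-\rho_i)\gamma_{i-1}=(1+\delta)\rho_i$ and $\rho_i\leq\gamma_i$, we also have
\begin{align}
\sum_{i=0}^k\omega_ia^i&=\rho_0a^k+\sum_{i=1}^k(\rho_0-\rho_i)\gamma_{i-1}x_i\nonumber\\
&\leq\delta\sigma+\delta D+\sum_{i=1}^k\rho_ix_i.
\end{align}
Now add the inequalities \eqref{basic} with weights $\omega_i$. With $\delta'=\delta(1+\sigma+2D)$, the last two bounds yield
\begin{align}\label{key}
\sum_{i=1}^k\rho_ix_i-\sum_{i=0}^k\omega_iz^i\geq1-\delta'.
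\end{align}
As $4\rho_i\leq1+\gamma_i$, \eqref{xi} and \eqref{key} give $4(1-\delta')\leq\sigma+D$. Letting $\delta\to0$ proves (a).

\emph{Step 4: The storage constraints.} In case (b), let $\nu(w)$ be the number of databases with $\mu(n)>w$, and let
\begin{align}
F(\zeta)=\int_0^\zeta\nu(w)\,dw=\sum_n\min\{\mu(n),\zeta\}.
\end{align}
This function is strictly increasing on $[0,\mu(1)]$. Since $v_n\leq\min\{\mu(n),z\}$, we have $v^i\leq F(z^i)$. By \eqref{xi}, there are $0=\zeta_0\leq\dotsb\leq\zeta_k\leq\mu(1)$ with $F(\zeta_i)=x_1+\dotsb+x_i$ and $\zeta_i\leq z^i$. Hence $\sum_{i\geq0}\omega_iz^i\geq\sum_{i\geq1}\rho_i(\zeta_i-\zeta_{i-1})$, and \eqref{key} and \eqref{xi} imply
\begin{align}
\sum_{i=1}^k\int_{\zeta_{i-1}}^{\zeta_i}\rho_i\,(\nu(w)-1)\,dw&\geq1-\delta',\\
\sum_{i=1}^k\int_{\zeta_{i-1}}^{\zeta_i}\gamma_i\,\nu(w)\,dw&\leq D.
\end{align}
Taking $\kappa=\rho_i(n-1)$ in \eqref{pi} shows that $\lambda\rho_i(n-1)-\gamma_in\leq\pi_n(\lambda)$ for $n\geq2$. The same is clear for $n=1$. Moreover, $\pi_n\geq0$, and $\nu(w)=n$ on an interval of length $h_n$. Thus
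\begin{align}
\lambda(1-\delta')-D\leq\sum_nh_n\pi_n(\lambda).
\end{align}
Letting $\delta\to0$ and using \eqref{dual} proves (b).
\end{IEEEproof}

\subsection{Writing Cost}

It remains to prove Theorem~\ref{second}. Suppose that $\underline{\mathcal{C}}(\mu)<4$. Then some sequence of schemes with $M\to\infty$ has $C_R\leq D$ and $C_W\leq\sigma$, where $D+\sigma<4$. Condition on a value of $S^{[0]}$ and on $\theta^{[t]}=t$ for $t\leq M$. The model $W^{[M]}$ is uniform. Each $S_n^{[M]}$ is determined by what database $n$ has received, so $\sum_nH(S_n^{[M]})\leq\sigma ML$. The read at time $M+1$ then contradicts Lemma~\ref{read}(a).

For the second claim, we adapt the information transfer method \cite{PD,LN}. Define
\begin{align}
\phi(s,t)=\frac1L\sum_nH(S_n^{[t]}|S_n^{[s]}).
\end{align}
By privacy, conditioning on any index sequence changes neither $\phi$ nor $H(S_n^{[t]})$. Take times $t_0$, $t_1=t_0+m$ and $t_2=t_0+2m$ with $m\leq M$. Condition on the same $m$ distinct submodels being updated in $(t_0,t_1]$ and in $(t_1,t_2]$. The storage determines the model, which is uniform, so $H(S^{[t_2]}|W^{[t_2]})\leq(p-1)ML$. By the chain rule,
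\begin{align}
&L\big(\phi(t_0,t_1)+\phi(t_1,t_2)-\phi(t_0,t_2)\big)\nonumber\\
&\quad\geq\sum_nH(S_n^{[t_1]}|S_n^{[t_0]},S_n^{[t_2]})\geq H(W^{[t_1]}|S^{[t_0]},S^{[t_2]})\nonumber\\
&\quad\geq\big[H(W^{[t_1]}|S^{[t_0]},W^{[t_2]})-H(S^{[t_2]}|W^{[t_2]})\big]^+\nonumber\\
&\quad\geq L\,[m-(p-1)M]^+.\label{transfer}
\end{align}
Let $T=2^{\lfloor\log_2M\rfloor+1}$. Cut $[0,T]$ into intervals of length $2^j$, and let $\Phi_j$ be the sum of $\phi$ over these intervals, divided by $T$. Then $\Phi_0\leq C_W$ and $\Phi_j\geq0$. For $2^j\leq M$, \eqref{transfer} gives
\begin{align}
\Phi_j-\Phi_{j+1}\geq\tfrac12\big[1-(p-1)M2^{-j}\big]^+.
\end{align}
Since $(p-1)M\geq1$, at least $\log_2\frac1{p-1}-1$ integers $j\geq0$ satisfy $(p-1)M\leq2^j\leq M$. Over these $j$, the terms $(p-1)M2^{-j}$ sum to at most $2$. Therefore $C_W\geq\frac12\log_2\frac1{p-1}-\frac32$.

\end{document}
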